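# Cache Width in Rotary Attention: An Exact Characterization with Applications to Latent Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent attention stores one short vector per token and lets every head read it directly. Rotary positional encoding (RoPE) breaks the matrix identity behind this design and is commonly called incompatible with it. That argument leaves open whether another layer, with different heads and a different positional scheme, could compute the same function from a narrow cache. We settle this question for one attention layer and caches that are linear in the token. Under generic assumptions, the minimal width is an explicit sum of ranks, one per frequency, whatever the number of heads. Below this width, the error at context length $L$ stays above a positive constant unless $\Omega(L^{1/9})$ heads are used, with no restriction on weights or precision. For a generic latent layer with 128 fully rotary heads of dimension 128 and a latent of dimension 512, the threshold is 16,896. Finally, for fixed token dimension, bounded scores and values, and accuracy $\varepsilon$, we show that the worst-case width is $\log(1/\varepsilon)$ up to a doubly logarithmic factor.

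## 1. Introduction

An autoregressive Transformer rereads a stored record of every earlier token at each decoding step. The width of that record is a main cost of long-context inference.

**Latent Attention.** Grouped-query attention narrows the cache by sharing keys and values between heads (Ainslie et al., 2023). Multi-head latent attention derives all keys and values from one latent vector (DeepSeek-AI, 2024). Its up-projections are *absorbed* into the query and output maps, so individual keys are never reconstructed.

**Rotary Encoding and Absorption.** RoPE (Su et al., 2024) places a position-dependent rotation between the query and the key up-projection. DeepSeek-AI (2024) observe that this blocks absorption, and they confine RoPE to a small separate key. Later methods reconstruct the keys (Chang et al., 2024), select frequencies (Zhou et al., 2025; Xin et al., 2026), or mix heads within each frequency (Meng et al., 2025). Tenison et al. (2026) prove that a coordinate selection is compatible with RoPE exactly when it keeps whole rotary pairs. Closest to our setting, Gao et al. (2026) treat RoPE as a complex representation to obtain a compatible latent attention.

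To our knowledge, these analyses concern the scores of the original heads. We ask: *how wide must the cache be if only the output of the layer has to be preserved?*

**Heads versus Width.** Amsel et al. (2024) show that many low-rank heads are needed to imitate one full-rank head. Their heads score a proper projection of each token. Our threshold can be much larger than the token dimension, so a cache below it may still determine the whole input. Loss of information therefore cannot explain the lower bound.

**Functional Equivalence.** Tran et al. (2026) prove that softmax heads with distinct position-dependent scores are linearly independent. They clear the softmax denominators to separate the heads, and then separate the frequencies to find the symmetry group of RoPE. We follow the same plan. Our problem requires a form of independence that survives approximation by heads with unbounded weights.

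**Contribution.** The results appear in the following order.

1. Section 2 defines rotary layers and a broad class of absorbed layers that may replace them.
2. Section 3 defines the spectral width $R(F)$ of a rotary layer $F$ and records that it suffices.
3. Section 4 shows that $R(F)$ is necessary, both exactly and approximately, and evaluates it for latent and grouped-query attention.
4. Section 5 gives upper and lower bounds on the width needed at a fixed accuracy.

The main proofs are in the Appendix, and Appendix A describes how they fit together.

## 2. Rotary Layers and Absorbed Layers

Tokens $x_1,\dots,x_L$ are column vectors in the closed unit ball of $\mathbb R^d$. Outputs lie in $\mathbb R^{d'}$.

**Rotary Layers.** Let $\Phi$ be a finite set of unit complex numbers that contains $1$ and is closed under conjugation, and put $f=|\Phi|$. A *rotary layer* with $h$ heads is the causal map
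$$
F_m(\mathbf x)=\sum_{i=1}^h\sum_{n\le m}\operatorname{softmax}_n\!\big(x_m^\top A_i^{m-n}x_n\big)\,B_ix_n,
\qquad
A_i^n=\sum_{\zeta\in\Phi}\zeta^nC_{i,\zeta}.
$$
Here $B_i\in\mathbb R^{d'\times d}$, and $C_{i,\zeta}\in\mathbb C^{d\times d}$ satisfy $C_{i,\bar\zeta}=\overline{C_{i,\zeta}}$.

A plane that RoPE rotates by $\zeta$, with complex query and key weights $q,k\in\mathbb C^d$, gives $C_{i,\zeta}=qk^*/2$. Unrotated coordinates give $C_{i,1}$.

We call $F$ *regular* if:

**1.** the $h$ families $\{A_i^n\}_{n\in\mathbb Z}$ are pairwise distinct; and

**2.** all matrices $A_i^n$ and $B_i$ are nonzero.

In the usual parameterizations, these conditions fail only on a null set. They are modeled on the hypotheses of the following result.

**Theorem 2.1** (Tran et al., 2026, Theorem 4.1). *Consider bidirectional heads whose score matrices $A_i^{m,n}$ depend only on $m-n$, are nonzero, and are symmetric for $m=n$. Suppose that their families are pairwise distinct. If the sum of the heads vanishes on all sequences of all lengths, then every $B_i$ is zero.*

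We use the idea of this theorem, and prove the versions we need from scratch.

**Absorbed Layers.** An *absorbed layer* of *width* $r$ stores $K_nx_n$ at position $n$, where $K_1,\dots,K_L\in\mathbb R^{r\times d}$ are arbitrary. With $H\ge1$ heads, it computes
$$
G_m(\mathbf x)=\sum_{j=1}^H\sum_{n\le m}\operatorname{softmax}_n\!\big(q_{j,m}^\top K_nx_n+b_{j,m,n}\big)\big(O_{j,m}K_nx_n+c_{j,m,n}\big).
$$
The queries $q$, output matrices $O$, biases $b$ and offsets $c$ may be arbitrary functions of the current token $x_m$. We allow masks, that is, $b_{j,m,n}=-\infty$ for $n<m$. All parameters may depend on $L$. The error is
$$
\|F-G\|_L=\sup_{\mathbf x}\max_{m\le L}|F_m(\mathbf x)-G_m(\mathbf x)|.
$$

**Remark 2.2.** This class contains multihead, grouped-query and absorbed latent attention with linear projections. It permits any rotary frequencies, additive positional encodings, position biases, sliding windows and output gates.

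## 3. How Positional Encoding Alters Cache Width

**No Positional Encoding.** If $\Phi=\{1\}$, it suffices to store the coordinates of $x_n$ in the joint row space of the matrices $C_{i,1}$ and $B_i$. This takes at most $d$ numbers, however many heads there are.

**Rotary Positional Encoding.** With rotations, each frequency has its own row space. For $\zeta\ne1$, let $\mathcal K_\zeta$ be the complex span of the rows of $C_{1,\zeta},\dots,C_{h,\zeta}$. Let $\mathcal K_1$ be the complex span of the rows of all $C_{i,1}$ and all $B_i$. The *spectral width* of $F$ is
$$
R(F)=\sum_{\zeta\in\Phi}\dim_{\mathbb C}\mathcal K_\zeta .
$$
It is the real dimension of the following space of sequences of real row vectors:
$$
\mathcal S=\Big\{n\mapsto\sum_{\zeta\in\Phi}\zeta^{-n}k_\zeta\ :\ k_\zeta\in\mathcal K_\zeta,\ k_{\bar\zeta}=\overline{k_\zeta}\Big\}.
$$

**Proposition 3.1.** *Every rotary layer $F$ equals an absorbed layer of width $R(F)$ with $h$ heads.*

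*Proof.* Take a basis of $\mathcal S$, evaluated at $n$, as the rows of $K_n$. The sequence $n\mapsto x_m^\top A_i^{m-n}$ lies in $\mathcal S$, and so does each row of $B_i$, viewed as a constant sequence. Their coordinates give $q_{i,m}$ and $O_{i,m}$. Set $b=c=0$. ∎

**Remark 3.2.** We claim no novelty for this construction. It is the diagonal realization of a linear system (Ho and Kalman, 1966), and frequency-wise compression appears in the work cited in Section 1. Our contribution is the converse at the level of outputs.

## 4. Minimal Cache Width of Multihead Attention with RoPE

### 4.1. General Rotary Layers

**Theorem 4.1.** *Let $F$ be regular and $L\ge2f+2$. If an absorbed layer $G$ of width $r$, with any number of heads, satisfies $\|F-G\|_L=0$, then $r\ge R(F)$.*

The proof, in Appendix B, compares the complex zeros of the softmax denominators. That argument does not by itself control approximation: nearly equal heads with large opposite weights can approach functions that no single head computes. Our main result shows that the threshold nevertheless persists.

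**Theorem 4.2.** *Let $F$ be regular. There are constants $\varepsilon_F,C_F>0$ with the following property. If $G$ is an absorbed layer of width $r<R(F)$ with $H$ heads, and $L\ge C_FH^9$, then*
$$
\|F-G\|_L\ge\varepsilon_F .
$$

In particular, width $r$ permits arbitrarily accurate approximation, with a head count independent of the context length, if and only if $r\ge R(F)$.

The proof is in Appendix C. We first fix polynomially many tokens so that the error bound extends to inputs with a probability distribution at every other position. On these inputs, all heads that read the same cache satisfy one linear differential equation, whose symbol is a determinant. Applied to a head of $F$, the equation measures the distance of its scores and values from the span of the cache.

### 4.2. The Case of Latent and Grouped-Query Attention

Assume that each head has dimension $d_h\le d'$ and is fully rotated, with $d_h/2$ distinct angles in $(0,\pi)$.

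**Corollary 4.3.** *For almost all weights, the layers below are regular, and the threshold in Theorems 4.1 and 4.2 is as follows.*

1. *If the keys and values of $h$ heads are linear images of a linear latent of dimension $d_c\le d$, then*
$$R(F)=\min(hd_h,d_c)+d_h\min(h,d_c).$$
2. *For grouped-query attention with $g$ groups and $gd_h\le d$, we have $R(F)=2gd_h$. Thus the ordinary cache is optimal.*

*Proof.* Regularity excludes countably many proper algebraic sets. There are $d_h$ elements $\zeta\ne1$ in $\Phi$. In case 1, each corresponding $\mathcal K_\zeta$ is spanned by $h$ generic vectors in a complex space of dimension $d_c$, while $\mathcal K_1$ is spanned by $hd_h$ generic real vectors in that space. In case 2, these spaces have dimensions $g$ and $gd_h$. ∎

**Remark 4.4.** Take $h=d_h=128$ and $d_c=512$, the dimensions of DeepSeek-V2. Without RoPE, width $512$ suffices. With RoPE on all key coordinates, the generic minimum is $16{,}896$, and exact equality at length $260$ already forces it.

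## 5. Cache Width at a Fixed Accuracy

The constant $\varepsilon_F$ cannot be universal. Masks and many heads can reduce the width when some error is allowed.

**Theorem 5.1.**

1. *Let $F$ be a rotary layer with $\|A_i^n\|\le M$ for all $i,n$, where $M\ge1$, and with $\sum_i\|B_i\|\le1$. For each $\varepsilon\in(0,1)$ there is an $H$ such that, for every $L$, some absorbed layer with $H$ heads and width*
$$d\,\big\lceil e^M\log(6/\varepsilon)\big\rceil$$
*has error at most $\varepsilon$.*
2. *There is an absolute constant $C$ with the following property. For each $f\ge2$, some rotary layer $F$ with $d=h=1$, $|A^n|\le2$ and $B=1$ satisfies*
$$\|F-G\|_L\ge f^{-Cf}$$
*whenever $G$ has width less than $f$, has $H$ heads, and $L\ge Cf^3H^9$.*

The proof is in Appendix E. The example in part 2 embeds in any dimension by reading one coordinate. Hence, for fixed $d$, for $M=2$, and for head counts independent of $L$, the worst-case width at accuracy $\varepsilon$ lies between
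$$
\Omega\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)
\qquad\text{and}\qquad
O\big(\log(1/\varepsilon)\big).
$$

## 6. Conclusion

**Conclusion.** The spectral width is the smallest absorbed cache that computes a regular rotary layer, exactly or to arbitrary accuracy uniformly in the length. The conflict between RoPE and latent compression is therefore a property of the function being computed, and new heads or a new positional scheme do not remove it.

**Limitation and Future Work.** We treat one layer, worst-case tokens in a ball, and caches linear in the token. Nonlinear caches, a subsequent feedforward block, and algorithms that reconstruct keys are not covered. Theorem 5.1 shows that $\varepsilon_F$ can be very small, so our bounds do not rule out useful lossy compression. The construction in that theorem uses an impractical number of heads, and its two bounds differ by a factor of order $d\log\log(1/\varepsilon)$. We have not optimized the exponent $9$.

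---

## A. Organization of the Appendix

Appendix B reduces the layers to scalar sums of ratios and proves Theorem 4.1. Appendix C proves a quantitative independence statement and deduces Theorem 4.2. It relies on two self-contained lemmas, proved in Appendix D. Appendix E proves Theorem 5.1.

| Symbol | Meaning |
|---|---|
| $h$, $H$ | Numbers of heads of $F$ and $G$ |
| $N=L-f$ | Number of varying context positions |
| $Y,Z$ | Numerator and denominator of a head |
| $a,\beta$ | Coefficients of the token in a score and in a value |
| $I=[N]\times[d]$ | Pairs of a position and a token direction |
| $\langle\cdot\rangle$ | Average over $I$ |

## B. Exact Representation

### B.1. Probes

Let $F$ be regular. Choose two bases $\{e_k\}$ and $\{y\}$ of $\mathbb R^d$ and a basis $\{o\}$ of $\mathbb R^{d'}$, all consisting of unit vectors, such that for all their members:

- **(P1)** $y^\top A_i^ne_k\ne0$ for all $i$ and $n\in\mathbb Z$, and $o^\top B_i\neq0$ for all $i$;
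- **(P2)** for $i\ne i'$, the sequences $y^\top A_i^n$ and $y^\top A_{i'}^n$ are not identical.

Almost every choice works, by regularity.

A *probe* is a triple $(m,y,o)$ with $N<m\le L$. Given a probe, set $x_m=y$ and $x_n=0$ for $N<n<m$. The function $g=o^\top(F_m-G_m)$ of $x_1,\dots,x_N$ is then a signed sum of $h+H$ ratios $Y/Z$, where
$$
Z=Z^0+\sum_{n\le N}w_ne^{a_nx_n},\qquad
Y=Y^0+\sum_{n\le N}w_ne^{a_nx_n}(\beta_nx_n+c_n).
\tag{1}
$$
Here $Z^0>0$, $w_n\ge0$, and $a_n,\beta_n$ are row vectors.

- For head $i$ of $F$, we have $w_n=1$, $c_n=0$, $a_{i,n}=y^\top A_i^{m-n}$ and $\beta_{i,n}=o^\top B_i$.
- For a head of $G$, both $a$ and $\beta$ lie in the *cache span* $\{(q^\top K_n)_{n\le N}:q\in\mathbb R^r\}$.

The invertibility of a Vandermonde matrix gives two facts.

- **(V1)** A combination of the sequences $\zeta^{-n}$, $\zeta\in\Phi$, that vanishes at $f$ consecutive integers is zero.
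- **(V2)** The sequences $a_i$ and $\beta_i$, over all heads of $F$ and all probes, span $\mathcal S$. Indeed, complex combinations over the $f$ values of $m$ isolate each sequence $\zeta^{-n}y^\top C_{i,\zeta}$.

### B.2. Proof of Theorem 4.1

Here $N\ge\max(f,3)$. Fix a probe and a head $i$ of $F$. After clearing denominators, the identity $g=0$ extends to all complex tokens.

**Step 1. The zero set of one denominator.** By (P1), every $a_{i,n}$ is nonzero. Thus $Z_i$ has a complex zero, obtained by solving $e^{a_{i,n}x_n}=-Z_i^0/N$ for each $n$. Its gradient in each token is nowhere zero.

Let $X$ be a connected component of its zero set. This is a smooth complex hypersurface. Since $N\ge3$, its projection onto any two tokens is open.

**Step 2. Denominators that vanish on $X$.** If a denominator $Z$ as in (1) vanishes on $X$, its gradient there is a multiple $\lambda(\mathbf x)$ of the gradient of $Z_i$:
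$$
w_na_ne^{a_nx_n}=\lambda(\mathbf x)\,a_{i,n}e^{a_{i,n}x_n}\qquad(n\le N).
$$
So $\lambda$ is an entire function of $x_1$ alone, and also of $x_2$ alone. By Step 1 it is constant, and the displayed identities hold for all tokens.

It follows that $Z-\lambda Z_i$ is constant, hence zero. Both denominators are positive on real tokens, so $\lambda>0$. Comparing exponentials gives $a_n=a_{i,n}$ and $w_n=\lambda$.

By (P2) and (V1), no other head of $F$ has this property. Let $\mathcal J$ be the set of heads of $G$ that have it.

**Step 3. Numerators.** Head $i$ and the heads in $\mathcal J$ together contribute $Y/Z_i$ to $g$. This numerator has the form (1), with
$$
w_n=1,\qquad a_n=a_{i,n},\qquad \beta_n=\beta_{i,n}-\sum_{j\in\mathcal J}\beta_{j,n}.
$$
No remaining denominator vanishes identically on the connected manifold $X$. The cleared identity therefore forces $Y=0$ on $X$. Comparing gradients again gives
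$$
\beta_n+(\beta_nx_n+c_n)a_{i,n}=\lambda(\mathbf x)a_{i,n}.
$$
As before, $\lambda$ is constant. Thus $\beta_nx_n$ is constant on an open set, so $\beta_n=0$.

Hence $\beta_i=\sum_{j\in\mathcal J}\beta_j$ lies in the cache span. Since $\beta_i\ne0$, the set $\mathcal J$ is nonempty, and $a_i$ lies in the cache span as well. By (V1) and (V2), this span has dimension at least $R(F)$. ∎

## C. Approximate Representation

### C.1. Quantitative Independence of Heads

Fix a probe. From now on, regard the coefficients of each head and the cache as functions on $I$:
$$
a(n,k)=a_ne_k,\qquad\beta(n,k)=\beta_ne_k,\qquad\kappa(n,k)=K_ne_k\in\mathbb R^r .
$$
Let $\psi(t)=(2\cosh t-2)/t$, with $\psi(0)=0$. This function is entire, and $|\psi(t)|\ge|t|$ for real $t$. For heads $i\ne i'$ of $F$, put
$$
\Delta_{ii'}=\psi(a_i)\psi(a_{i'})(a_i-a_{i'}),\qquad\Delta_{ii}=\psi(a_i)^2\beta_i .
$$

**Proposition C.1.** *Let $M\ge1$ bound all $\|A_i^n\|$ and $\|B_i\|$. Suppose that $\langle\Delta_{ii'}^2\rangle\ge\lambda>0$ for all $i,i'$, including $i=i'$. There is a constant $C=C(M,h,\lambda)$ for which the following holds.*

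*Assume $N\ge\max\{f,C(H+h)^9\}$ and $\|F-G\|_L\le\varepsilon\le1$. Let $0<\eta\le1/2$. For every head $i$ of $F$ and every $s\in\{a_i,\beta_i\}$, there are $q\in\mathbb R^r$ and $E\subset I$ such that*
$$
\langle\mathbf 1_E\rangle\le(r+1)\eta+\frac{144(H+h)^9}{N}+\langle\mathbf 1_{\{|a_i|<\eta\}}\rangle
\tag{2}
$$
*and*
$$
\big\langle\mathbf 1_{I\setminus E}\,(s-q^\top\kappa)^2\big\rangle\le\Xi\sqrt\varepsilon,
\qquad\Xi=\Big(\frac{r+2}{\eta}\Big)^{C(r+1)}.
\tag{3}
$$

*Proof.* The constant $C$, including the one in $\Xi$, may increase from line to line. Steps 1 and 2 turn the error bound into a bound for differential operators. Steps 3 and 4 build an operator that removes every head except $i$. Step 5 reads off the scores and values. The use of homogeneous operators to annihilate ridge functions is classical; see Lin and Pinkus (1993).

**Step 1. Distributions in place of tokens.** Allow position $n$ to carry a probability measure on the unit ball, by integrating its summand in each numerator and denominator. Apply Lemma D.1 to $g$. After fixing at most $144(H+h)^9$ tokens, we have $|g|\le15\varepsilon$ for all measures at the other positions. Call those positions *free*.

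Consider two signed measures on $[-1,1]$:
$$
\sigma_1=\operatorname{sign}(\tau)\,d\tau,\qquad\sigma_2=\delta_1+\delta_{-1}-2\delta_0 .
$$
Both have mass zero, their total variations add up to $6$, and
$$
\int e^{t\tau}d\sigma_1=\psi(t),\qquad\int e^{t\tau}d\sigma_2=t\psi(t).
$$

A *test* is a function $\pi=(\pi_1,\pi_2):I\to\mathbb R^2$ that vanishes at fixed positions. A test with entries in $[-1,1]$ defines an input as follows. At a free position $n$, use the law of $\tau e_k$, where $k$ is uniform and, given $k$, the law of $\tau$ is
$$
\tfrac16\big(|\sigma_1|+|\sigma_2|+\pi_1(n,k)\sigma_1+\pi_2(n,k)\sigma_2\big).
$$

Multiply all numerators and denominators by $6/N$. For each head, let $Z(\theta,\pi)$ be the denominator obtained by adding $\theta$ times the scalar value to every score. Then $Y/Z=\partial_\theta\log Z(\theta,\pi)|_{\theta=0}$, and
$$
Z(\theta,\pi)=Z(\theta,0)+\langle\pi\cdot u(\theta)\rangle,\qquad
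u(\theta)=we^{\theta c}\,\psi(a+\theta\beta)\,\big(1,\ a+\theta\beta\big).
$$
We call $\langle\pi\cdot u(\theta)\rangle$ the *response* of the head to $\pi$. At $\theta=0$, every head of $F$ satisfies
$$
6e^{-M}\le Z\le12e^M,\qquad|Y/Z|\le M,
\tag{4}
$$
because $N<m\le2N$.

**Step 2. Differential operators.** Take tests $\pi^1,\dots,\pi^T$ with entries bounded by $S$. Consider the inputs defined by $\sum_lp_l\pi^l$, for $|p_l|\le1/(TS)$. Let $U(\theta)\in\mathbb R^T$ list the responses of a head. For a homogeneous polynomial $Q$ of degree $D\ge1$,
$$
Q(\partial_p)\frac YZ=(-1)^{D-1}(D-1)!\;\partial_\theta\left[\frac{Q(U(\theta))}{Z(\theta,p)^D}\right]_{\theta=0}.
$$
This vanishes whenever $Q(U(\theta))=O(\theta^2)$.

Let $\chi(p)$ be the product of the triangular probability densities on $[-1/(TS),1/(TS)]$. The derivative of each factor has $L^1$ norm $2TS$. Suppose that $Q$ is multilinear, and that $Q(U(\theta))=O(\theta^2)$ for every head except head $i$ of $F$. Integration by parts gives
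$$
\left|\int\chi(p)\,\partial_\theta\left[\frac{Q(U_i(\theta))}{Z_i(\theta,p)^D}\right]_{\theta=0}dp\right|
\le15\varepsilon\,\|Q\|_1(2TS)^D,
\tag{5}
$$
where $\|Q\|_1$ is the sum of the absolute values of the coefficients.

**Step 3. Removing all heads of $G$.** Let $I_0$ consist of the free indices with $|a_i|\ge\eta$. Apply Lemma D.2 to $\kappa$ on $I_0$. It gives $J\subset I_0$ and linear coordinates $\tilde\kappa\in\mathbb R^\rho$, with $\rho\le r$, for the cache vectors on $J$. They satisfy
$$
\langle\omega\tilde\kappa\tilde\kappa^\top\rangle=\gamma I_\rho,\qquad
\omega=\frac{\mathbf 1_J}{1+|\tilde\kappa|^2},\qquad\gamma=\frac{\eta}{2(r+1)}.
$$
Put $(\varphi_1,\dots,\varphi_{\rho+1})=(\tilde\kappa_1,\dots,\tilde\kappa_\rho,s)$. Define a square array of tests, supported on $J$, by
$$
\pi^{l,l'}=\Big(\frac{\omega\varphi_l\tilde\kappa_{l'}}{\psi(a_i)},\,0\Big)\quad(l'\le\rho),\qquad
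\pi^{l,\rho+1}=\Big(0,\,\frac{\omega\varphi_l}{\psi(a_i)}\Big).
$$
Their entries are bounded by $M/\eta$.

For a head of $G$, the function $a+\theta\beta$ is a linear combination of $\tilde\kappa_1,\dots,\tilde\kappa_\rho$ on $J$. The last column of its response matrix is the same combination of the other columns. Its determinant is therefore zero for every $\theta$.

For head $i$ of $F$, write $\omega_\theta=\omega\psi(a_i+\theta\beta_i)/\psi(a_i)$. The determinant of its response matrix is
$$
P(\theta)=\det\Big[\ \langle\omega_\theta\varphi\tilde\kappa^\top\rangle\ \Big|\ \langle\omega_\theta\varphi\,(a_i+\theta\beta_i)\rangle\ \Big].
\tag{6}
$$

**Step 4. Removing the other heads of $F$.** Write $(v_1,v_2)^\perp=(-v_2,v_1)$. For each head $i'$ of $F$, define the test
$$
\pi^{(i')}=\mathbf 1_{\mathrm{free}}\,\Delta_{ii'}\,u_{i'}(0)^\perp .
$$
Head $i'$ has response zero to this test at $\theta=0$. Direct calculation gives
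$$
u_{i'}(0)^\perp\cdot u_i(0)=\Delta_{ii'}\quad(i'\ne i),\qquad u_i(0)^\perp\cdot \partial_\theta u_i(0)=\Delta_{ii}.
$$
Thus, for $i'\ne i$, the response of head $i$ at zero is $\langle\mathbf 1_{\mathrm{free}}\Delta_{ii'}^2\rangle$. For $i'=i$, the same expression is the derivative of its response at zero. All these numbers are at least $\lambda/2$, since the $\Delta_{ii'}$ are bounded in terms of $M$ and $N\ge C(H+h)^9$.

Use the array from Step 3, two copies of $\pi^{(i')}$ for each $i'\ne i$, and one copy of $\pi^{(i)}$. Give each test its own variable. Define two polynomials:

- $Q_0$ is the determinant of the array variables, multiplied by the $2h-2$ variables of the doubled tests;
- $Q_1$ is $Q_0$ multiplied by the variable of $\pi^{(i)}$.

Both satisfy the hypotheses of (5). We have $T=(\rho+1)^2+2h-1$, $S\le C/\eta$, $D\le\rho+2h$ and $\|Q\|_1=(\rho+1)!$. So the right side of (5) is at most $\Xi\varepsilon$.

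Write $Q_0(U_i(\theta))=P(\theta)\Lambda(\theta)$. Then $(\lambda/2)^{2h-2}\le\Lambda(0)\le C$ and $|\Lambda'(0)|\le C$. For $Q_1$, the derivative inside (5) equals
$$
P(0)\Lambda(0)\langle\mathbf 1_{\mathrm{free}}\Delta_{ii}^2\rangle\,Z_i^{-D}.
$$
For $Q_0$, it equals
$$
\Big(P'(0)\Lambda(0)+P(0)\big[\Lambda'(0)-D\Lambda(0)Y_i/Z_i\big]\Big)Z_i^{-D}.
$$
Applying (4) and (5) to these in turn, we obtain, for either choice of $s$,
$$
|P(0)|+|P'(0)|\le\Xi\varepsilon .
\tag{7}
$$

**Step 5. Scores and values.** Let $\delta(s)^2=\min_q\langle\omega(s-q^\top\tilde\kappa)^2\rangle$. Note that $\omega$ and $\tilde\kappa$ do not depend on $s$.

For $s=a_i$, the determinant (6) at zero is a Gram determinant, equal to $\gamma^\rho\delta(a_i)^2$. Hence (7) gives $\delta(a_i)^2\le\Xi\varepsilon$.

For $s=\beta_i$, write $a_i=q^\top\tilde\kappa+\xi$ on $J$, with $\langle\omega\xi^2\rangle=\delta(a_i)^2$. Column operations in (6) give
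$$
P(\theta)=P_1(\theta)+\theta P_2(\theta),
$$
where the last columns of $P_1$ and $P_2$ are $\langle\omega_\theta\varphi\xi\rangle$ and $\langle\omega_\theta\varphi\beta_i\rangle$. Again $P_2(0)=\gamma^\rho\delta(\beta_i)^2$.

At $\theta=0$, the first $\rho$ columns of $P_1$ have entries bounded by $M$. By Cauchy–Schwarz, its last column has entries bounded by $M\delta(a_i)$. Differentiation multiplies these bounds by at most $C/\eta$, because $|\partial_\theta\omega_\theta|\le C\omega/\eta$ at zero. Therefore $|P_1'(0)|\le\Xi\delta(a_i)$, and (7) gives $\delta(\beta_i)^2\le\Xi\sqrt\varepsilon$.

Finally, take $E=\{\omega<1/2\}$. Lemma D.2 gives (2). The bounds on $\delta(s)$ give (3), since a linear function of $\tilde\kappa$ is a linear function of $\kappa$ on $J$. ∎

### C.2. Proof of Theorem 4.2

Put $R=R(F)$. By padding the cache with zeros, assume $r=R-1$.

**Step 1. Constants independent of $L$.** Index positions backward from $N$, and index probes by $m-N$. The functions $a_i,\beta_i$ then become restrictions of finitely many trigonometric polynomials that do not depend on $L$.

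Let $\Gamma$ be the closure of $\{(\zeta^n)_{\zeta\in\Phi}:n\in\mathbb Z\}$. It is a finite union of cosets of a torus. By Weyl's theorem, the orbit is equidistributed for Haar measure on $\Gamma$. We draw three consequences.

1. For some $k$, the function $\Delta_{ii'}(\cdot,k)^2$ extends to a nonzero continuous function on $\Gamma$, by (P1) and (P2). Hence one $\lambda>0$ satisfies the hypothesis of Proposition C.1 for all probes and all large $N$.
2. By (V2), we can choose a basis $s_1,\dots,s_R$ of $\mathcal S$ among the sequences $a_i,\beta_i$. Their Gram matrix converges to a positive definite limit. For large $N$, its eigenvalues are at least some $\lambda_0>0$.
3. Every component of $\Gamma$ contains an orbit point. By (P1), the analytic function $a_i(\cdot,k)$ therefore vanishes identically on no component, so its zero set is null. It follows that
$$\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \langle\mathbf 1_{\{|a_i|<\eta\}}\rangle=0.$$

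**Step 2. Counting dimensions.** Suppose $\varepsilon=\|F-G\|_L\le1$. Apply Proposition C.1 to each $s_l$, obtaining $q_l$ and $E_l$. The cache $\kappa$ is the same for all probes.

Since $q_1,\dots,q_R$ lie in $\mathbb R^{R-1}$, some unit vector $\alpha$ satisfies $\sum_l\alpha_lq_l=0$. The function $\sum_l\alpha_ls_l$ is bounded by $M\sqrt R$, and it equals $\sum_l\alpha_l(s_l-q_l^\top\kappa)$. Splitting its mean square over $\bigcup_lE_l$ and the complement gives
$$
\lambda_0\le RM^2\sum_{l=1}^R\langle\mathbf 1_{E_l}\rangle+R\,\Xi\sqrt\varepsilon .
\tag{8}
$$
Choose $\eta$ small and then $C_F$ large, both depending only on $F$. For $L\ge C_FH^9$, the hypotheses of Proposition C.1 hold, and by (2) the first term on the right is at most $\lambda_0/2$. Hence $\varepsilon\ge(\lambda_0/(2R\Xi))^2$. Take $\varepsilon_F$ to be the minimum of this number and $1$. ∎

## D. Key Lemmas

### D.1. Extending a Bound from Tokens to Distributions

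**Lemma D.1.** *Let $\Omega$ be a compact metric space with a distinguished point $0$. For $j\in[H]$ and $n\in[N]$, let $w_{j,n}\ge0$ and $v_{j,n}$ be continuous real functions on $\Omega$. Let $Z_j^0>0$ and $Y_j^0\in\mathbb R$. For probability measures $\mu_1,\dots,\mu_N$ on $\Omega$, put*
$$
g(\mu)=\sum_{j=1}^H\frac{Y_j}{Z_j}
=\sum_{j=1}^H\frac{Y_j^0+\sum_n\int v_{j,n}\,d\mu_n}{Z_j^0+\sum_n\int w_{j,n}\,d\mu_n}.
$$
*Suppose that $|g|\le\varepsilon$ whenever all $\mu_n$ are point masses. Then at most $144H^9$ of the measures can be fixed to point masses so that $|g|\le15\varepsilon$ for every choice of the others.*

The proof combines four known devices: fixing the heaviest tokens (Hahn, 2020), barycentric spanners (Awerbuch and Kleinberg, 2008), Markov's inequality for averaged polynomials (as in Nisan and Szegedy, 1994), and the Shapley–Folkman lemma (Starr, 1969). We use the last two in these forms.

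- **Markov.** A real polynomial of degree at most $H$ satisfies $|p'(0)|\le2H^2\max_{[0,1]}|p|$.
- **Shapley–Folkman.** For $S_n\subset\mathbb R^D$, every point of $\sum_n\operatorname{conv}S_n$ is a sum of points of the sets $\operatorname{conv}S_n$, all but at most $D$ of which lie in $S_n$.

*Proof.* If $N\le144H^9$, fix all measures. Otherwise set
$$
D=2H,\qquad m=48H^5,\qquad m_0=H^3m,\qquad z=\frac{4DH^2}{m}.
$$
Then $HDz=1/3$.

**Step 1. Stabilizing the denominators.** For each $j$ in turn, select the $m_0$ unfixed positions with the largest values of $\max_\Omega w_{j,n}$, and fix each at a maximizer.

Every remaining position has $\max_\Omega w_{j,n}\le Z_j/m_0$, whatever the remaining measures are. Changing $t$ of those measures therefore changes $\Pi=\prod_jZ_j$ by a factor of at most $e^{Ht/m_0}$.

**Step 2. Reserving packets.** For a remaining position, define
$$
s_n(x)=\big(w_{j,n}(x)-w_{j,n}(0),\ v_{j,n}(x)-v_{j,n}(0)\big)_{j\le H}\in\mathbb R^D.
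$$
Among all vectors $s_n(x)$ at currently unfixed positions, choose a basis of their span with maximal volume. Call it a *packet*; it is empty if the span is zero. By Cramer's rule, each of those vectors is a combination of the packet with coefficients in $[-1,1]$. Fix at $0$ the at most $D$ positions that supplied the packet.

Repeat this to form $H$ successive *levels* of $Hm$ packets each. In total we have fixed at most $Hm_0+DH^2m\le144H^9$ positions.

Let $\mathcal C_\ell$ be the convex hull of the vectors $\pm s_n(x)$ at positions unfixed after level $\ell$, so that $\mathcal C_0\supset\dots\supset\mathcal C_H$. A packet of level $\ell$ lies in $\mathcal C_{\ell-1}$. It represents every vector of $\mathcal C_\ell$ with coefficients in $[-1,1]$.

**Step 3. Derivatives of the cleared numerator.** Take any input $\mathbf x$ of point masses that respects the fixed positions. Let $\mathcal P(\xi)$ be the value of
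$$
\sum_jY_j\prod_{j'\ne j}Z_{j'}
$$
after $\xi\in\mathbb R^D$ is added to $(Z_j(\mathbf x),Y_j(\mathbf x))_j$. This polynomial has degree at most $H$.

Suppose $\xi$ is a sum of at most one vector from each packet. It is then realized by another input of point masses, which differs from $\mathbf x$ in at most $H^2m$ positions. By the hypothesis and Step 1,
$$
|\mathcal P(\xi)|\le W:=e\,\varepsilon\,\Pi(\mathbf x).
\tag{9}
$$
We claim that, for $1\le k\le H$,
$$
|\partial_{a_1}\cdots\partial_{a_k}\mathcal P(0)|\le2Wz^k
\qquad\text{for all }a_1,\dots,a_k\in\mathcal C_{H-k+1}.
\tag{10}
$$

We use downward induction on $k$; derivatives of order greater than $H$ vanish. Assign to each $a_l$ its own $m$ packets of level $H-k+1$. In each of them, write $a_l=\sum_by_bb$ with $|y_b|\le1$. Define
$$
\mathcal T_l=\frac1m\sum_{\text{packets}}\ \sum_by_b\,(e^{\partial_b}-1),
$$
where $e^{\partial_b}$ is translation by $b$. Split $\mathcal T_l=\mathcal T_l^+-\mathcal T_l^-$ according to the positive and negative parts $y_b^\pm$.

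Fix a sign for each $l$, and take $\tau\in[0,1]^k$. Independently, let each packet assigned to $a_l$ contribute $b$ with probability $\tau_ly_b^\pm/D$, and nothing with the remaining probability. Let $\xi$ be the sum of the contributions.

The expectation of $\mathcal P(\xi)$ is a polynomial in $\tau$. Its degree is at most $H$, since each difference operator lowers the degree of $\mathcal P$. By (9), it is bounded by $W$. Its mixed derivative $\partial_{\tau_1}\cdots\partial_{\tau_k}$ at zero is $(m/D)^k\,\mathcal T_1^\pm\cdots\mathcal T_k^\pm\mathcal P(0)$. Applying Markov's inequality in each variable and summing over the $2^k$ signs gives
$$
|\mathcal T_1\cdots\mathcal T_k\mathcal P(0)|\le Wz^k.
$$

Now expand each $\mathcal T_l$ in a Taylor series. Its first-order term is $\partial_{a_l}$. Its terms of order $t\ge2$ have total absolute coefficient at most $D/t!$. All directions lie in $\mathcal C_{H-k}$, so the induction hypothesis applies to every term of the product with order greater than $k$. Together these terms contribute at most
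$$
2W\big[(z+D(e^z-1-z))^k-z^k\big]\le2Wz^k\big[(1+Dz)^k-1\big]\le Wz^k .
$$
Here we used $e^z-1-z\le z^2$ and $e^{1/3}-1<1/2$. This proves (10).

**Step 4. Rounding.** Let the unfixed measures be arbitrary, and apply the Shapley–Folkman lemma to $\sum_n\int s_n\,d\mu_n$. Without changing any $Y_j$ or $Z_j$, we may assume that all but at most $D$ of them are point masses.

Replace the exceptions by the point $0$ to obtain an input $\mathbf x$. The vectors $(Z_j,Y_j)_j$ at $\mu$ and at $\mathbf x$ differ by $Da$ for some $a\in\mathcal C_H$. Taylor's formula, (9) and (10) give
$$
|\mathcal P(Da)|\le W+2W(e^{Dz}-1)\le2W.
$$
By Step 1, $\Pi(\mathbf x)\le e\,\Pi(\mu)$. Hence
$$
|g(\mu)|=\frac{|\mathcal P(Da)|}{\Pi(\mu)}\le2e^2\varepsilon\le15\varepsilon. \qquad ∎
$$

### D.2. Normalizing an Arbitrary Cache

The next lemma is a form of the existence argument for M-estimators of scatter (Kent and Tyler, 1991).

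**Lemma D.2.** *Let $I_0\subset I$ be finite sets, let $\kappa:I_0\to\mathbb R^r$, and let $0<\eta\le1/2$. Put $\gamma=\eta/(2(r+1))$. There are $J\subset I_0$, a subspace $V\supset\kappa(J)$ of some dimension $\rho$, and linear coordinates on $V$ with the following properties. If $\tilde\kappa$ denotes $\kappa$ in these coordinates and $\omega=\mathbf 1_J/(1+|\tilde\kappa|^2)$, then*
$$
\langle\omega\tilde\kappa\tilde\kappa^\top\rangle=\gamma I_\rho,
$$
*and $\omega\ge1/2$ on all but at most $(r+1)\eta|I|$ points of $I_0$.*

*Proof.* Start with $J=I_0$ and $V=\mathbb R^r$. While some hyperplane of $V$ contains the vectors of all but at most $\eta|I|$ indices in $J$, discard the exceptions and replace $V$ by that hyperplane. This discards at most $r\eta|I|$ indices. If $V=0$, we are done.

Otherwise, compactness of the unit sphere gives $c_0>0$ such that, for every unit $v\in V$, more than $\eta|I|$ indices in $J$ satisfy $|v^\top\kappa|\ge c_0$. For positive definite $S$ on $V$, put
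$$
\Psi(S)=\langle\mathbf 1_J\log(1+\kappa^\top S\kappa)\rangle-\gamma\log\det S .
$$
If $t_+$ and $t_-$ are the largest and smallest eigenvalues of $S$, then
$$
\Psi(S)\ge\eta\log(1+c_0^2t_+)-\gamma\rho\log t_++\gamma\log(t_+/t_-).
$$
Since $0<\gamma\rho<\eta$, the sublevel sets of $\Psi$ are compact. At a minimizer,
$$
\Big\langle\frac{\mathbf 1_J\,\kappa\kappa^\top}{1+\kappa^\top S\kappa}\Big\rangle=\gamma S^{-1}.
$$
Taking $\tilde\kappa=S^{1/2}\kappa$ proves the identity. Its trace gives $\langle\mathbf 1_J(1-\omega)\rangle=\gamma\rho\le\eta/2$. So $\omega<1/2$ on at most $\eta|I|$ points of $J$. ∎

## E. Proof of Theorem 5.1

### E.1. The Upper Bound

Put $k=\lceil e^M\log(6/\varepsilon)\rceil$. We make three approximations, each with total error at most $\varepsilon/3$, and then realize the result as an absorbed layer.

**Step 1. Coloring positions.** Partition the torus into finitely many small cells, and color $n$ by the cell containing $(\zeta^n)_{\zeta\in\Phi}$. Label the colors by distinct positive integers $s$, and choose a representative position $n_s$ for each. For small enough cells,
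$$
\|A_i^{m-n}-A_i^{m-n_s}\|\le\varepsilon/6
$$
for all $i,m$ and all $n$ of color $s$. The coloring does not depend on $L$.

Replace each score matrix by that of its representative. This changes each attention distribution by at most $\varepsilon/3$ in $\ell^1$, so it changes the output by at most $\varepsilon/3$.

**Step 2. Using few colors at a time.** Fix a head $i$, and let $w_n$ be its modified exponential weights. For a set $S$ of colors, put
$$
Z_S=\frac1m\sum_{\substack{n\le m\\ \mathrm{color}(n)\in S}}w_n,\qquad
Y_S=\frac1m\sum_{\substack{n\le m\\ \mathrm{color}(n)\in S}}w_nB_ix_n .
$$
Omit the subscript when $S$ contains all colors. Then $Z\in[e^{-M},e^M]$. A rescaled Chebyshev polynomial gives a polynomial $p$ of degree at most $k-1$ such that, on this interval,
$$
|1-zp(z)|\le2\Big(\frac{e^M-1}{e^M+1}\Big)^k\le\varepsilon/3 .
$$
Thus $|Y/Z-Yp(Z)|\le\|B_i\|\varepsilon/3$.

Expand $Yp(Z)$ in the contributions of the individual colors. Each monomial involves at most $k$ colors. Inclusion–exclusion therefore gives
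$$
Yp(Z)=\sum_{|S|\le k}c_S\,Y_S\,p(Z_S),
$$
where the integers $c_S$ do not depend on $m$ or on the input.

**Step 3. Returning to ratios.** The functions $1/(t+z)$, for $t>0$, span a dense subspace of $C[0,e^M]$. Indeed, by differentiation in $t$, their closed span contains $(1+z)^{-l}$ for all $l\ge1$, and the Stone–Weierstrass theorem applies.

Since $0\le Z_S\le e^M$ and $|Y_S|\le e^M$, we can replace $p$ by a finite combination of these functions, with total error at most $\varepsilon/3$. We are left with finitely many multiples of ratios $Y_S/(t+Z_S)$ with $|S|\le k$. Their number is independent of $L$.

**Step 4. The cache.** At a position $n$ of color $s$, store
$$
K_nx_n=(x_n,\ sx_n,\ \dots,\ s^{k-1}x_n)\in\mathbb R^{kd}.
$$
Each ratio from Step 3 is one head reading this cache. By polynomial interpolation, one query produces the scores $x_m^\top A_i^{m-n_s}x_n$ simultaneously for the at most $k$ colors in $S$. Values are read from the first block, and earlier positions of other colors are masked.

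It remains to treat position $m$. Give it weight
$$
w^*=mt+\mathbf 1_{\{\mathrm{color}(m)\in S\}}w_m
$$
and value $\mathbf 1_{\{\mathrm{color}(m)\in S\}}w_mB_ix_m/w^*$. Both depend only on $m$ and $x_m$, so they are realized by $b_{j,m,m}$ and $c_{j,m,m}$. The head then outputs $Y_S/(t+Z_S)$, and its coefficient is absorbed into $O$ and $c$. ∎

### E.2. The Lower Bound

Let $\Phi$ be the $f$-th roots of unity. Take $d=d'=h=1$, $B=1$, and
$$
A^n=1+\frac1f\sum_{\zeta\in\Phi}\zeta^n=1+\mathbf 1_{\{f\mid n\}}.
$$
Use $y=o=e_1=1$, and pad the cache to width $r=f-1$. The $f$ probes give the score coefficients
$$
s_l(n)=1+\mathbf 1_{\{n\equiv l\ (\mathrm{mod}\ f)\}},\qquad l\in[f].
$$
They take values in $\{1,2\}$. Hence Proposition C.1 applies with $M=2$ and $\lambda=1$, its constant is absolute, and the last term of (2) vanishes.

Each residue class occupies at least a fraction $1/(2f)$ of $[N]$. The matrix of values of the $s_l$ on these classes is $I_f+\mathbf 1\mathbf 1^\top$, whose singular values are at least $1$. So (8) holds with $R=f$ and $\lambda_0=1/(2f)$.

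Choose $\eta=1/(32f^4)$. If $L\ge Cf^3H^9$ with $C$ large, then (2) gives $\langle\mathbf 1_{E_l}\rangle\le1/(16f^3)$. For error $\varepsilon\le1$, inequality (8) becomes
$$
\frac1{2f}\le\frac1{4f}+f\,\big(32f^4(f+1)\big)^{C'f}\sqrt\varepsilon ,
$$
with $C'$ absolute. After increasing $C$, this gives $\varepsilon\ge f^{-Cf}$. ∎
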